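# The Value of Local Accuracy in Wireless Federated Learning: A Root-Mean-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive mechanisms for federated learning (FL) pay mobile users to solve local problems to a relative accuracy $\varepsilon_n$. They rest on the rule that the number of training rounds is proportional to $1/(1-\max_n\varepsilon_n)$. However, this rule comes from the analysis of particular algorithms. We determine, up to an absolute constant, what the best protocol can achieve with given accuracies. For $N\ge2$ equally weighted users, condition number $\kappa$ and small global error $\gamma$, the optimal number of rounds is

$$\Theta\!\left(\left[\sqrt{\frac{\kappa}{N}\sum_{n=1}^N\frac1{(1-\varepsilon_n)^2}}+\frac1{1-\max_n\varepsilon_n}\right]\log\frac1\gamma\right).$$

The law extends to unequal weights and latencies. The upper bound has no hidden logarithmic factor. The lower bound holds for every randomized protocol, already on least-squares losses. Finally, the law turns the training deadline into a linear constraint on the winning bids, which gives a truthful auction that competes with all training protocols.

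## I. Introduction

In FL, a base station (BS) trains a model on data that stay with the mobile users. The BS repeatedly sends each user a local optimization problem, and the user returns an approximate solution. A user has local accuracy $\varepsilon_n$ if it leaves at most an $\varepsilon_n$ fraction of the initial suboptimality. Better accuracy costs energy, so the BS has to pay for it.

To set these payments, the BS must know what accuracy is worth. The auction of Le et al. [1], like much related work [3]–[5], takes the number of global rounds to be

$$\frac{C\log(1/\gamma)}{1-\max_n\varepsilon_n}.\tag{1}$$

Although [1] calls (1) a lower bound, it is a number of rounds that suffices for one algorithm. It is also hard to use in a market, since it depends only on the worst user. Indeed, [1] selects winners with a separately postulated additive satisfaction function. This leaves two questions. Is the dependence on the worst user real? Is there an additive quantity that actually determines the training time?

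We answer both questions when the accuracy is all that a user promises about its replies. The contributions are as follows.

- We give a protocol whose leading term depends on the weighted root mean square of $\tau_n/(1-\varepsilon_n)$, where $\tau_n$ is the latency of user $n$. The worst user also contributes an additive term, which does not grow with $\kappa$. For equal weights, the gain over an accelerated version of (1) can be of order $\sqrt N$.
- We prove a matching information-theoretic lower bound. It places no span condition on the protocol and no bound on the norms of its messages.
- We derive a truthful and individually rational auction that meets the deadline. Under the hypotheses of the lower bound, its welfare is at least that of any selection that some protocol can train within a constant fraction of the deadline.

Section II reviews earlier work, and Section III gives the model and the main theorem. Sections IV and V prove the two bounds. Section VI presents the auction, Section VII gives numerical examples, and Section VIII concludes.

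## II. Related Works

The factor $1/(1-\varepsilon)$ appears in the analysis of distributed optimization with arbitrary local solvers in [2]. The works in [1], [3]–[5] build resource allocation and incentive schemes on bounds of this form. The authors in [6] accelerate inexact local solves at the price of logarithmic factors. For a single proximal oracle, the authors in [7] remove such factors by multilevel Monte Carlo debiasing. The lower bound $\Omega(\sqrt\kappa\log(1/\gamma))$ in [8], obtained by splitting Nesterov's chain [9] between users, does not involve the accuracy.

Compressed communication is a related source of relative error. For compressors with a common contraction parameter, the authors in [10] prove a lower bound of order $\sqrt\kappa\log(1/\gamma)/(1-\varepsilon)$ for zero-respecting algorithms and match it up to logarithmic factors. Recursive tracking of compressed gradients is studied in [11]. Randomized truncation [13] is applied to compression bias in [12].

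Concerning unequal speeds, the work in [14] established optimal time complexities for parallel stochastic methods. If only the total loss is assumed smooth, the slowest worker may hold the whole hard function [15]. Our model excludes this by giving each user its own smoothness constant. The authors in [16] obtain decentralized rates that depend on local delays, and those in [17] obtain acceleration under one common delay.

The closest algorithm to ours is that of Zhang and Jaillet [18]. Their multi-timescale primal-dual method uses a mixture of proximal centers, and its sublinear rates depend on weighted averages of the update periods or their squares. We borrow the mixture idea from [18], the averaging scheme from [19], and the tracking and debiasing ideas from [7], [11]–[13]. Our lower bound builds on the chains of [8], [9]. Its rotation step is related in spirit to the block Krylov reduction of [20].

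Compared with [10] and [18], (a) users here have different accuracies and may err adversarially, (b) the bounds match without logarithmic loss, and (c) the lower bound covers all protocols, even when every reply is accurate with certainty. To our knowledge, this lower bound is new even for equal accuracies.

## III. System Model

### A. Learning Task

The BS wants to minimize

$$F(x)=\frac\mu2\|x\|^2+\sum_{n=1}^N f_n(x),\qquad x\in\mathbb R^d,$$

where $\mu>0$. The weighted loss $f_n$ of user $n$ is nonnegative and convex, and its gradient is $L_n$-Lipschitz with $L_n>0$. Let $x^*$ be the minimizer and $F^*=F(x^*)$. Put $\Lambda=\sum_nL_n$ and $\kappa=\Lambda/\mu$, and assume $\kappa\ge1$.

### B. Computation and Communication Model

Time is slotted. A *job* for user $n$ consists of a weight $\lambda>0$, a center $c$ and a starting point $w$. It defines the local problem

$$G(x)=f_n(x)+\frac\lambda2\|x-c\|^2 .$$

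For ridge-regularized losses, this includes the local problem (4) of [1], since linear terms can be absorbed into $c$. After an integer number $\tau_n\ge1$ of slots, the BS receives a point $x$ with

$$G(x)-\min G\le\varepsilon_n\,\big(G(w)-\min G\big),\tag{2}$$

where $\varepsilon_n\in[0,1)$. Replies are otherwise arbitrary. They may depend on the whole past, but not on future coin tosses of the BS.

A *protocol* is any measurable randomized rule for issuing jobs and producing an output $\hat x$. It knows $\mu$ and all $L_n,\varepsilon_n,\tau_n$. Let $T^*(\gamma)$ be the least $T$ such that, in every dimension, some protocol guarantees

$$\mathbb E\,[F(\hat x)-F^*]\le\gamma F(0)$$

within $T$ slots, for all losses and all admissible replies.

Our protocol keeps at most one job outstanding per user, and it needs (2) only in expectation given the past. Our lower bound holds even if (2) holds surely and each user accepts a new job in every slot.

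### C. Main Result

Define

$$D_n=\frac{\tau_n}{1-\varepsilon_n},\qquad \Sigma=\frac1\mu\sum_nL_nD_n^2,\qquad \mathcal T=\max\Big\{\sqrt\Sigma,\ \max_nD_n\Big\}.$$

Let $D'$ be the largest $D_n$ among users with $\varepsilon_n\ge1/2$, or $0$ if there are none. Put $\mathcal T'=\max\{\sqrt\Sigma,D'\}$ and $\nu=\mu\min_nL_n/\Lambda^2$.

**Theorem 1.**

(i) *For every $\gamma\in(0,1)$, we have $T^*(\gamma)\le240\,\mathcal T\ln(4/\gamma)$.*

(ii) *If $L_n\le\Lambda/2$ for all $n$ and $\gamma\le(\nu/1000)^2$, then $T^*(\gamma)\ge\mathcal T'\ln(1/\gamma)/1024$.*

(iii) *If, in addition, every user has $\varepsilon_n\ge1/2$ or $\tau_n\le\sqrt\Sigma$, then*

$$\frac1{2048}\,\mathcal T\ln\frac1\gamma\ \le\ T^*(\gamma)\ \le\ 240\,\mathcal T\ln\frac4\gamma .$$

Parts (i) and (ii) are proved in Sections IV and V. Part (iii) follows from them: a user with $\varepsilon_n<1/2$ has $D_n\le2\tau_n\le2\sqrt\Sigma$, so $\mathcal T\le2\mathcal T'$.

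The extra condition in (iii) holds whenever all latencies are equal, and also whenever all $L_n\ge\mu$. Taking $\tau_n=1$ and $L_n=\Lambda/N$ gives the formula in the abstract for every accuracy profile and every $\gamma\le(1000\kappa N)^{-2}$.

*Remark 1.* In the protocol of [1], users also upload the exact gradient at the starting point. Theorem 1 covers any such user with $\varepsilon_n$ replaced by $0$, as noted in the proofs. If all users upload exact gradients, their local accuracies therefore affect the optimal worst-case time by at most a constant factor under (iii).

## IV. Training Protocol

### A. From Local Solutions to Gradient Estimates

**Lemma 1.** *Given vectors $y$ and $u$, the BS can obtain within $6D_n$ slots a vector $u'=\mathrm{Ref}_n(y,u)$ such that, conditionally on the past,*

$$\mathbb E\|u'-\nabla f_n(y)\|^2\le\tfrac1{16}\|u-\nabla f_n(y)\|^2 .$$

*Proof.* Take $\lambda=8L_n$ and $c=y+u/\lambda$. Issue $\lceil5/(1-\varepsilon_n)\rceil$ successive jobs, starting the first at $y$ and each later one at the preceding reply. If $x$ is the last reply, return $u'=u-\lambda(x-y)$.

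Let $x^\circ$ minimize $G$, and put $v=\nabla G(y)=\nabla f_n(y)-u$. Strong convexity gives $G(y)-\min G\le\|v\|^2/(2\lambda)$ and $\|x^\circ-y\|\le\|v\|/\lambda$. By (2) and strong convexity again,

$$\lambda^2\,\mathbb E\|x-x^\circ\|^2\le e^{-5}\|v\|^2\le\|v\|^2/64 .$$

Optimality of $x^\circ$ gives $u'=\nabla f_n(x^\circ)-\lambda(x-x^\circ)$. Moreover, $\|\nabla f_n(x^\circ)-\nabla f_n(y)\|\le\|v\|/8$. Minkowski's inequality finishes the proof. ∎

The rest of this section uses only Lemma 1, which is immediate for a user that uploads gradients. The lemma also holds for a user that repeatedly sends its gradient residual through a compressor with $\mathbb E\|\mathcal C(v)-v\|^2\le\varepsilon_n\|v\|^2$. Thus Theorem 1(i) also applies to the contractive compressors of [10] when gradients are noiseless.

### B. Iterative Algorithm

Each user runs on its own clock, so the BS never waits for the slowest one. Gradients are refined only by a constant factor, and the remaining errors are treated as debts. Whenever two debts are open, the BS discards one at random, doubles the other, and continues to refine it. This removes the accumulated bias with only two refinements per block.

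Let $\theta=1/(240\mathcal T)$. Let $h_n$ be the least power of two that is at least $12D_n$, and put

$$H=\max_nh_n,\qquad q_n=e^{-\theta h_n},\qquad\sigma_n=1-q_n,\qquad\beta_n=80L_n\sigma_n .$$

Since $h_n<24D_n$ and $\sigma_n\le\theta h_n$,

$$q_n\ge0.9,\qquad45\sum_nL_n\sigma_n^2\le\mu/2.\tag{3}$$

We start the clock at $-H$. The BS maintains vectors $z_t$, equal to $0$ for $t<0$, and the global model

$$X_t=e^{-\theta t}\sum_{t'<t}\alpha_{t'}z_{t'},\qquad\alpha_t=e^{\theta(t+1)}-e^{\theta t}.$$

Block $k$ of user $n$ consists of the slots $(k-1)h_n\le t<kh_n$. Let $\bar z_{n,k}$ be the $\alpha$-weighted average of $z_t$ over this block, and let $x_{n,k}=X_{kh_n}$.

A *record* for user $n$ is a triple $(y,u,r)$ of two vectors and a scalar. Its *debt* is $r(\nabla f_n(y)-u)$, which the BS does not know.

**Algorithm 1.** For each user, initialize $u_{n,0}=0$ and two records $(0,0,0)$.

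*For each user $n$ and each $k\ge1$, starting at the beginning of block $k-1$:*

1. Choose one of the two records, $(y,u,r)$, by a fresh fair coin.
2. Set $y_{n,k}=q_n^2x_{n,k-2}+(1-q_n^2)\bar z_{n,k-2}$.
3. Compute $u_{n,k}=\mathrm{Ref}_n(y_{n,k},u_{n,k-1})$ and then $u'=\mathrm{Ref}_n(y,u)$.
4. Set $\hat g_{n,k}=u_{n,k}+2q_nr(u'-u)$.
5. Replace the two records by $(y_{n,k},u_{n,k},1)$ and $(y,u',2q_nr)$.

*In each slot $t\ge0$*, with $k_n$ the current block of user $n$, obtain $z_t$ from

$$\mu z_t+\sum_n\big[\hat g_{n,k_n}+\beta_n(z_t-\bar z_{n,k_n-1})\big]=0.\tag{4}$$

Step 3 takes at most $h_n$ slots, so $\hat g_{n,k}$ is available when block $k$ begins.

### C. Complexity Analysis

Fix a positive multiple $T$ of $H$. For the next two lemmas, fix a user, drop its index, and let $K=T/h$. Block $k$ has total weight $a_k=\sigma q^{-k}$, and $x_k=qx_{k-1}+\sigma\bar z_k$. By induction, all vectors below have finite second moments.

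For a random sequence $v$, write

$$\|v\|_a^2=\sum_{k=1}^Ka_k\,\mathbb E\|v_k\|^2 .$$

If $v_0=0$, the shifted sequence $(v_{k-1})$ has norm at most $q^{-1/2}\|v\|_a\le\frac32\|v\|_a$. Put

$$g_k=\nabla f(y_k),\quad\zeta_k=\bar z_k-x^*,\quad\Delta_k=\bar z_k-\bar z_{k-1},\quad Z=\big(a_K\mathbb E\|\zeta_K\|^2\big)^{1/2}.$$

Finally, let $\delta_1=g_1=\nabla f(0)$ and $\delta_k=g_k-g_{k-1}$ for $k\ge2$.

**Lemma 2.** *The gradient errors satisfy*

$$\Big|\mathbb E\sum_{k=1}^Ka_k\langle\hat g_k-g_k,\zeta_k\rangle\Big|\le\|\delta\|_a\,\big(4\|\Delta\|_a+Z\big).$$

*Proof.* Let $P_k=g_k-u_k$ and $Q_k$ be the debts of the two records created in iteration $k$. Set $P_0=Q_0=0$ and $R_k=P_k+Q_k$. Let $S_k$ be $2q$ times the debt chosen in step 1. Step 4 gives

$$\hat g_k-g_k=S_k-R_k .$$

We first bound these sequences. Since $g_k-u_{k-1}=\delta_k+P_{k-1}$, Lemma 1 gives $\|P\|_a\le\frac14(\|\delta\|_a+\frac32\|P\|_a)$. Hence $\|P\|_a\le\frac25\|\delta\|_a$. Also,

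$$\mathbb E\|S_k\|^2=2q^2\,\mathbb E\big(\|P_{k-1}\|^2+\|Q_{k-1}\|^2\big),\qquad\mathbb E\|Q_k\|^2\le\tfrac1{16}\mathbb E\|S_k\|^2 .$$

Thus $\|S\|_a^2\le2\|P\|_a^2+\frac18\|S\|_a^2$. It follows that $\|S\|_a\le\|\delta\|_a$ and $\|R\|_a\le\|\delta\|_a$.

The coin of iteration $k$ is tossed after $\zeta_{k-2}$, $P_{k-1}$ and $Q_{k-1}$ are determined. The conditional mean of $S_k$ is $qR_{k-1}$, so

$$a_k\mathbb E\langle S_k,\zeta_{k-2}\rangle=a_{k-1}\mathbb E\langle R_{k-1},\zeta_{k-2}\rangle .$$

Since $\zeta_k=\zeta_{k-2}+\Delta_{k-1}+\Delta_k$, the expectation in the lemma equals

$$\mathbb E\Big[\sum_{k=1}^Ka_k\langle S_k,\Delta_k+\Delta_{k-1}\rangle-\sum_{k=1}^{K-1}a_k\langle R_k,\Delta_k\rangle-a_K\langle R_K,\zeta_K\rangle\Big].$$

Cauchy–Schwarz gives the claim. ∎

Let $g^*=\nabla f(x^*)$ and $\tilde f(x)=f(x)-f(x^*)-\langle g^*,x-x^*\rangle$.

**Lemma 3.** *Each user satisfies*

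$$\mathbb E\sum_{k=1}^Ka_k\langle\hat g_k-g^*+\beta\Delta_k,\zeta_k\rangle\ \ge\ e^{\theta T}\mathbb E\tilde f(X_T)-\tilde f(0)-\frac{f(0)}2-45L\sigma^2\big(\|x^*\|^2+\|\zeta\|_a^2\big).$$

*Proof.* The definitions give $x_k-y_k=\sigma(\Delta_k+(1+q)\Delta_{k-1})$, so

$$\|x-y\|_a\le4\sigma\|\Delta\|_a.\tag{5}$$

Let $\ell_k$ be the tangent affine function of $\tilde f$ at $y_k$, and let $\psi_k=g_k-\nabla f(x_{k-1})$. The standard inequalities for smooth convex functions [9, Theorem 2.1.5] give

$$\tilde f(x_k)\le\ell_k(x_k)+\frac L2\|x_k-y_k\|^2,\qquad\ell_k(x_{k-1})\le\tilde f(x_{k-1})-\frac{\|\psi_k\|^2}{2L}.$$

Moreover, $\ell_k(x_k)=q\ell_k(x_{k-1})+\sigma\ell_k(\bar z_k)$. Since $\ell_k(x^*)\le0$, we have $\ell_k(\bar z_k)\le\langle g_k-g^*,\zeta_k\rangle$. Combine these relations, multiply by $q^{-k}$, sum over $k$ and use (5):

$$\mathbb E\sum_ka_k\langle g_k-g^*,\zeta_k\rangle\ge e^{\theta T}\mathbb E\tilde f(X_T)-\tilde f(0)+\frac{q\|\psi\|_a^2}{2L\sigma}-8L\sigma\|\Delta\|_a^2.\tag{6}$$

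For $k\ge2$, we have $\|\delta_k\|\le\|\psi_k\|+L\|x_{k-1}-y_{k-1}\|$. Nonnegativity of $f$ gives $\|\delta_1\|^2\le2Lf(0)$. Therefore, by (5),

$$\|\delta\|_a^2\le\frac{2L\sigma}qf(0)+2\|\psi\|_a^2+\frac{32L^2\sigma^2}q\|\Delta\|_a^2 .$$

Since $q/4\ge1/5$, this implies

$$\frac{q\|\psi\|_a^2}{2L\sigma}\ge\frac{\|\delta\|_a^2}{5L\sigma}-\frac{f(0)}2-8L\sigma\|\Delta\|_a^2.\tag{7}$$

Lemma 2, Young's inequality and $(4\|\Delta\|_a+Z)^2\le17(\|\Delta\|_a^2+Z^2)$ give

$$\mathbb E\sum_ka_k\langle\hat g_k-g_k,\zeta_k\rangle\ge-\frac{\|\delta\|_a^2}{5L\sigma}-22L\sigma\big(\|\Delta\|_a^2+Z^2\big).\tag{8}$$

Finally, $2\langle\Delta_k,\zeta_k\rangle=\|\Delta_k\|^2+\|\zeta_k\|^2-\|\zeta_{k-1}\|^2$. Using $a_1=\sigma/q$ and $a_{k+1}-a_k=a_k\sigma/q$, we obtain

$$\beta\,\mathbb E\sum_ka_k\langle\Delta_k,\zeta_k\rangle\ge40L\sigma\big(\|\Delta\|_a^2+Z^2\big)-45L\sigma^2\big(\|x^*\|^2+\|\zeta\|_a^2\big).\tag{9}$$

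Insert (7) into (6), and add (8) and (9). The terms in $\|\delta\|_a^2$ cancel. The remaining coefficients of $\|\Delta\|_a^2$ and $Z^2$ are $2L\sigma$ and $18L\sigma$, so these terms can be dropped. ∎

*Proof of Theorem 1(i).* Let $W=\sum_{t=0}^{T-1}\alpha_t\mathbb E\|z_t-x^*\|^2$. Subtract $\mu x^*+\sum_n\nabla f_n(x^*)=0$ from (4). Take the inner product with $\alpha_t(z_t-x^*)$, sum over $0\le t<T$, and take expectations.

The ridge term contributes $\mu W$. By Jensen's inequality within each block, user $n$ contributes at least the left side of Lemma 3, and $\|\zeta\|_a^2\le W$. Hence (3) gives

$$\frac\mu2W+e^{\theta T}\sum_n\mathbb E\tilde f_n(X_T)\le\sum_n\tilde f_n(0)+\frac\mu2\|x^*\|^2+\frac{F(0)}2 .$$

Convexity gives $e^{\theta T}\mathbb E\|X_T-x^*\|^2\le\|x^*\|^2+W$. We also have the identity $F(x)-F^*=\sum_n\tilde f_n(x)+\frac\mu2\|x-x^*\|^2$. Since $F^*\ge0$, we conclude that

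$$\mathbb E[F(X_T)-F^*]\le\tfrac52\,e^{-\theta T}F(0).$$

Take the least multiple $T$ of $H$ with $\theta T\ge\ln(5/(2\gamma))$, and output $X_T$. The elapsed time is

$$H+T\le48\mathcal T+240\mathcal T\ln\frac5{2\gamma}\le240\,\mathcal T\ln\frac4\gamma.\qquad∎$$

## V. Lower Bound for All Protocols

We construct losses for which users can honor (2) while revealing only one new site per slot. We then show that arbitrary random queries do not help the BS.

### A. Accurate Replies That Reveal Little

**Definition 1.** Let $\{0\}=V_0\subseteq V_1\subseteq\cdots$ be coordinate subspaces of $\mathbb R^m$. An instance is *slow* if every loss has the form

$$f_n(x)=\sum_i\frac{k_i}2\big(\langle\phi_i,x\rangle-o_i\big)^2,\qquad0<k_i\le L_n,$$

where the unit vectors $\phi_i$ of that user have disjoint supports, and for all $i$ and $t\ge0$ one of the following holds:

(a) $\phi_i\perp V_t$ and $o_i=0$;

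(b) $\operatorname{dist}(\phi_i,V_{t+\tau_n})^2\le\varepsilon_n\operatorname{dist}(\phi_i,V_t)^2$.

Such losses are nonnegative, convex and $L_n$-smooth. Slowness is preserved when the offsets $o_i$ are rescaled.

**Lemma 4.** *In a slow instance, if a job for user $n$ has $c,w\in V_t$, then the minimizer of $G$ over $V_{t+\tau_n}$ satisfies (2), for every $\lambda>0$.*

*Proof.* For any coordinate subspace $V\supseteq V_t$, the projections $P_V\phi_i$ are orthogonal. Minimizing along each of them gives

$$\min_VG=\sum_i\frac{(\langle\phi_i,c\rangle-o_i)^2}{2\,(1/k_i+\|P_V\phi_i\|^2/\lambda)} .$$

Terms of type (a) vanish. Every other term is a convex nonincreasing function of $\|P_V\phi_i\|^2$, and (b) says that

$$\|P_{V_{t+\tau_n}}\phi_i\|^2\ge\varepsilon_n\|P_{V_t}\phi_i\|^2+(1-\varepsilon_n).$$

Hence $\min_{V_{t+\tau_n}}G\le\varepsilon_n\min_{V_t}G+(1-\varepsilon_n)\min G$. Since $\min_{V_t}G\le G(w)$, (2) follows. ∎

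### B. Hard Instances

**Proposition 1.** *If $L_n\le\Lambda/2$ for all $n$, then for every $T$ there is a slow instance with $F(0)>0$ and*

$$\frac\mu2\operatorname{dist}(x^*,V_T)^2\ge\frac\nu{700}\,e^{-512T/\mathcal T'}F(0).$$

*Proof.* We distinguish two cases.

**Case 1: $D'>\sqrt\Sigma/16$.** Choose $n$ with $D_n=D'$ and $\varepsilon_n\ge1/2$. In $\mathbb R^{T+1}$, let $V_t$ be spanned by the first $\min\{t,T+1\}$ coordinates. Choose a unit vector $\phi$ with $\operatorname{dist}(\phi,V_t)^2=\varepsilon_n^{t/\tau_n}$ for $0\le t\le T$.

Put $L=\min\{L_n,\mu\}$ and $f_n(x)=\frac L2(\langle\phi,x\rangle-1)^2$, and let all other losses be zero. This instance is slow, and $x^*=L\phi/(L+\mu)$. Since $\ln(1/\varepsilon_n)\le2(1-\varepsilon_n)$ and $L/\mu\ge\nu$,

$$\frac{\mu\operatorname{dist}(x^*,V_T)^2}{2F(0)}=\frac{\mu L}{(L+\mu)^2}\,\varepsilon_n^{T/\tau_n}\ge\frac\nu4\,e^{-2T/D'} .$$

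This suffices because $\mathcal T'\le16D'$.

**Case 2: $D'\le\sqrt\Sigma/16$.** Here $\mathcal T'=\sqrt\Sigma$. We superpose chains whose links have different widths.

*Parameters.* Add users to a group until its total $L_n$ reaches $\Lambda/4$. Because $L_n\le\Lambda/2$, the remaining users also have total at least $\Lambda/4$. Name the two groups $\mathcal A$ and $\mathcal B$ so that $\sum_{\mathcal A}L_nD_n^2\ge\mu\Sigma/2$.

Put $B_n=\lceil D_n/32\rceil$ on $\mathcal A$ and $B_n=0$ on $\mathcal B$. Choose $\vartheta>0$ so that the numbers $\rho_n=e^{-\vartheta B_n}$ satisfy

$$(\Lambda+2\mu)^2=\Big(\sum_nL_n\rho_n\Big)\Big(\sum_n\frac{L_n}{\rho_n}\Big)=\sum_{n,n'}L_nL_{n'}\cosh\big(\vartheta(B_n-B_{n'})\big).\tag{10}$$

This is possible because the right side increases continuously from $\Lambda^2$ to infinity. Apply $\cosh z\ge1+z^2/2$ to pairs from different groups and $\cosh z\ge1$ to the others. This gives

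$$\vartheta^2\cdot\frac\Lambda4\cdot\frac{\mu\Sigma}{2\cdot32^2}\le4\mu\Lambda+4\mu^2\le8\mu\Lambda,\qquad\text{so}\qquad\vartheta\le\frac{256}{\sqrt\Sigma}.\tag{11}$$

*Losses.* Let $M$ be a large common multiple of the positive $B_n$. Write $x=(x^+,x^-)\in\mathbb R^M\times\mathbb R^M$, and call $j=1,\dots,M$ the sites. Let $V_t$ consist of the vectors whose two layers vanish beyond site $t$. Define $\xi\in\mathbb R^M$ by $\xi_j=e^{-\vartheta j}$.

For $n\in\mathcal B$, set $f_n(x)=\frac{L_n}4\|x^+-x^-\|^2$.

For $n\in\mathcal A$, cut the sites into consecutive intervals of length $B_n$. Let $b_i$ be the restriction of $\xi$ to the $i$th interval, normalized to unit length. Then $\xi=\eta_n\sum_{i\ge1}\rho_n^{i-1}b_i$, where $\eta_n=\langle b_1,\xi\rangle\le\|\xi\|$. Set

$$f_n(x)=\frac{L_n}4\Big[\Big(\frac{\eta_n}{\rho_n}-\langle b_1,x^-\rangle\Big)^2+\sum_{1\le i<M/B_n}\big(\langle b_i,x^+\rangle-\langle b_{i+1},x^-\rangle\big)^2\Big].$$

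*Slowness.* Each term of a user in $\mathcal B$ involves a single site and has no offset, so (a) or (b) holds.

For $n\in\mathcal A$, the unit vectors are $\phi_0=(0,b_1)$ and $\phi_i=(b_i,-b_{i+1})/\sqrt2$. Their coordinate supports are disjoint. Suppose (a) fails for $\phi_i$ at time $t$. Then its sites beyond $t$, if any, form an interval that starts at $t+1$ and has at most $2B_n-1$ elements. If there are at most $\tau_n$ such sites, (b) is immediate.

Otherwise $\tau_n<2B_n-1$. Then $B_n\ge2$, and hence $B_n\le D_n/16$. It follows that $1-\varepsilon_n=\tau_n/D_n<1/8$, so $D_n\le D'\le\sqrt\Sigma/16$. By (11), $\vartheta B_n\le1$. Every nonzero entry of $\phi_i$ therefore has square at least

$$\frac{e^{-2}}{2B_n}\ge\frac{8e^{-2}}{D_n}\ge\frac1{D_n}.$$

The next $\tau_n$ sites reduce the squared distance by at least $\tau_n/D_n=1-\varepsilon_n$. That squared distance is at most $1$, so (b) holds.

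*Minimizer.* Put $\pi=(\Lambda+2\mu)/\sum_nL_n\rho_n$. Direct differentiation gives

$$\nabla f_n(\xi,\pi\xi)=\frac{L_n}2\Big((1-\pi\rho_n)\,\xi,\ (\pi-\rho_n^{-1})\,\xi\Big),$$

except that for $n\in\mathcal A$ the last interval is missing from the first layer. By (10) and the choice of $\pi$, the displayed vectors sum to $-\mu(\xi,\pi\xi)$. The missing parts tend to zero as $M\to\infty$. Strong convexity then gives $\|x^*-(\xi,\pi\xi)\|\to0$, and so

$$\liminf_{M\to\infty}\frac{\operatorname{dist}(x^*,V_T)^2}{\|\xi\|^2}\ge e^{-2\vartheta T}.$$

Since $\sum_nL_n\rho_n\ge\Lambda/4$, equation (10) gives $\sum_nL_n/\rho_n\le36\Lambda$. Therefore

$$F(0)=\sum_{\mathcal A}\frac{L_n\eta_n^2}{4\rho_n^2}\le\frac{(36\Lambda)^2\|\xi\|^2}{4\min_nL_n}=\frac{324\,\mu\|\xi\|^2}\nu .$$

Together with (11), this proves the claim for large $M$. ∎

### C. Arbitrary Randomized Protocols

The BS need not keep its queries in $V_t$. To handle this, we hide the instance among many copies with zero offsets. Whenever the BS tries a new direction, we give away the copies that this direction touches.

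**Proposition 2.** *For every slow instance and every $T$, there is a dimension in which every $T$-slot protocol has expected suboptimality at least*

$$\frac34\cdot\frac\mu2\operatorname{dist}(x^*,V_T)^2$$

*on some least-squares instance with the same parameters and the same $F(0)$, against replies that always satisfy (2).*

*Proof.* Write the given losses as $f_n(x)=\frac12\|A_nx-p_n\|^2$ on $\mathbb R^m$. Let $J=m(2NT+1)$, and fix a unit vector $e\in\mathbb R^{5J}$. On $m\times5J$ matrices with the Frobenius norm, define

$$\hat f_n(X)=\tfrac12\|A_nX-p_ne^\top\|^2 .$$

The regularized sum has minimizer $x^*e^\top$, and its value at zero is unchanged. Let $O$ be a Haar-random isometry from this matrix space to $\mathbb R^{5mJ}$. The users hold the losses $\hat f_n\circ O^{-1}$.

*Exposure.* For a subspace $C\subseteq\mathbb R^{5J}$, put

$$\mathcal Z(C,t)=\{X:\text{all rows of }X\text{ lie in }C\}+\{xe^\top:x\in V_t\}.$$

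Start with $C=\{0\}$. At the beginning of slot $t$, expose the restriction of $O$ to $\mathcal Z=\mathcal Z(C,t)$. Then process, one at a time, the vectors $v$ that the BS produces in this slot. These are the centers and starting points of its jobs or, when $t=T$, its output.

For each such $v$, expose $Y=P_{\mathcal Z^\perp}O^{-1}v$, add the rows of $Y$ to $C$, and expose $O$ on the enlarged $\mathcal Z$. Afterwards $O^{-1}v\in\mathcal Z$. At most $J$ rows are added in total.

A job issued to user $n$ in slot $t$ is answered by the minimizer of its local problem over $O\mathcal Z(C,t+\tau_n)$, with $C$ taken at the end of slot $t$. When this reply arrives, it is determined by the coins of the BS and the exposed data. Hence so is every vector that the BS produces.

*Validity of the replies.* Let $e'=P_{C^\perp}e$. Express the columns in an orthonormal basis of $\mathbb R^{5J}$ that contains a basis of $C$ and, if $e'\ne0$, the vector $e'/\|e'\|$. The local problem separates over these columns.

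- The columns belonging to $C$ are solved exactly.
- The column belonging to $e'$ is a job for the slow instance with offsets multiplied by $\|e'\|$. Its center and starting point lie in $V_t$, so Lemma 4 applies.
- Every other column has zero center and zero offset, so the returned value $0$ is its exact minimizer.

Summing over the columns proves (2).

*Little is given away.* Each exposure reveals the image or preimage under $O$ of vectors determined by the coins and the earlier exposures. By induction and invariance of Haar measure, $O$ is therefore always conditionally a uniform isometry from $\mathcal Z^\perp$ to $(O\mathcal Z)^\perp$.

In particular, a nonzero $Y$ has the direction of a standard Gaussian element of $\mathcal Z^\perp$. The rows of this Gaussian matrix are independent. Those indexed by coordinates of $V_t$ are orthogonal to both $C$ and $e$, and the others are standard Gaussian in $C^\perp$.

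Add the rows of the first kind first. They leave $P_Ce$ unchanged. Each remaining row adds a uniformly random direction in the orthogonal complement of the current $C$, which has dimension at least $4J$. It increases $\|P_Ce\|^2$ by at most $1/(4J)$ in expectation. At the end, therefore, $\mathbb E\|e'\|^2\ge3/4$.

*Error.* In the column belonging to the final $e'$, the output lies in $V_T$, whereas the minimizer equals $\|e'\|x^*$. The squared error is thus at least $\|e'\|^2\operatorname{dist}(x^*,V_T)^2$. Strong convexity proves the claimed bound on average over $O$, and hence for some fixed $O$. ∎

If $\varepsilon_n=0$, Definition 1 also places the gradient at the starting point in $O\mathcal Z(C,t+\tau_n)$. It can then be added to the reply without changing the proof, as claimed in Remark 1.

*Proof of Theorem 1(ii).* If a protocol reaches accuracy $\gamma$ in $T$ slots, Propositions 1 and 2 give

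$$\gamma\ge\frac\nu{1000}\,e^{-512T/\mathcal T'}\ge\sqrt\gamma\,e^{-512T/\mathcal T'} .$$

Hence $T\ge\mathcal T'\ln(1/\gamma)/1024$. ∎

## VI. Auction Mechanism

### A. Problem Formulation

We return to the market of [1]. User $n$ has $s_n$ samples and a nonnegative convex $\kappa$-smooth average loss, with the ridge weight normalized to one. The winners $\mathcal U$ minimize the sample-weighted sum of their regularized losses. Thus $L_n=\kappa s_n$ and $\mu=\sum_{\mathcal U}s_n$.

Bid $i$ of user $n$ specifies $b_{ni}$ subchannels, $A_{ni}$ antennas, an accuracy $\varepsilon_{ni}$ and a latency $\tau_{ni}$. These terms are public and enforceable. The user reports its private cost $v_{ni}$ of serving on these terms until the deadline $T_{\max}$. The BS has a public value $\chi_{ni}$ for the bid.

A *selection* $x_{ni}\in\{0,1\}$ accepts at most one bid per user and uses at most $B_{\max}$ subchannels and $A_{\max}$ antennas. Its welfare is $\sum_{n,i}(\chi_{ni}-v_{ni})x_{ni}$.

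### B. Winner Selection and Payment

Put $D_{ni}=\tau_{ni}/(1-\varepsilon_{ni})$ and $\Gamma=T_{\max}/(240\sqrt2\ln(4/\gamma))$. The BS discards bids with $D_{ni}>\Gamma$. It then maximizes the reported welfare over selections satisfying

$$\sum_{n,i}s_n\Big(\Big\lfloor\frac{\kappa D_{ni}^2}{\Gamma^2}\Big\rfloor-1\Big)x_{ni}\le0.\tag{12}$$

Fast and accurate users have negative coefficients in (12), so they make room for weaker users.

Let $\mathcal W$ be the maximum, and let $\mathcal W_{-n}$ be the maximum without user $n$. A user that wins with bid $i$ is paid $v_{ni}+\mathcal W-\mathcal W_{-n}$, and losers are paid nothing. This is the standard VCG rule on a fixed range [21].

### C. Properties

**Theorem 2.** *The mechanism is truthful and individually rational. It runs in time polynomial in the input length, $B_{\max}$, $A_{\max}$ and $S=\sum_ns_n$. If there are winners, Algorithm 1 reaches accuracy $\gamma$ by time $T_{\max}$.*

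*Moreover, there is an absolute constant $c_0>0$ such that the welfare is at least that of every selection that satisfies the hypotheses of Theorem 1(iii) and has $T^*(\gamma)\le c_0T_{\max}$.*

*Proof.* The range does not depend on the reported costs. The utility of user $n$ is the welfare of the chosen selection, evaluated at its true costs and the others' reports, minus $\mathcal W_{-n}$. Truthful reporting maximizes this quantity and makes it nonnegative.

A dynamic program over users tracks the subchannels used, the antennas used and the partial sum in (12). This sum is always at least $-S$, and states in which it exceeds $S$ cannot become feasible. This gives the running time.

By (12), the winners have $\Sigma\le2\Gamma^2$. Hence $\mathcal T\le\sqrt2\,\Gamma$, and Theorem 1(i) gives the deadline.

Finally, a comparison selection has $\mathcal T\le2048c_0T_{\max}/\ln(1/\gamma)$. Since $\gamma\le1/4$ under its hypotheses, this is at most $\Gamma$ for a small absolute $c_0$. Such a selection contains no discarded bid and satisfies (12), so it lies in the range. ∎

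## VII. Numerical Examples

Take $N=\kappa=10^4$, equal weights and unit latencies. Ordinary users have $\varepsilon_n=0.5$, and weak users have $\varepsilon_n=0.995$. The table compares $\mathcal T$ with the accelerated worst-user rule. It evaluates the formulas without their absolute constants and is not a simulation.

| Weak users | $\sqrt\kappa/(1-\max_n\varepsilon_n)$ | $\mathcal T$ |
|---|---|---|
| 0 | 200 | 200 |
| 1 | 20,000 | 283 |
| 100 | 20,000 | 2,010 |
| 10,000 | 20,000 | 20,000 |

The worst-user rule charges the first weak user for a hundredfold slowdown and charges the later ones nothing. Under the optimal law, each weak user adds the same amount to $\Sigma$.

## VIII. Conclusion

Under the conditions of Theorem 1(iii), the optimal training time is determined up to an absolute constant by the maximum and the weighted root mean square of $\tau_n/(1-\varepsilon_n)$. Only the latter is multiplied by $\sqrt\kappa$. A bid therefore carries the additive load $L_n\tau_n^2/(1-\varepsilon_n)^2$, which an auction can allocate alongside subchannels and antennas.

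The result concerns the high-dimensional worst case, and the constants are not optimized. Our bounds need not match if one user holds most of the smoothness, or if an accurate user has latency above $\sqrt\Sigma$. We also leave open whether a deterministic protocol attains the same bound, and how the law changes when the users' losses are statistically similar.
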